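\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{res}{Main Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
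\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diag}{diag}

\title{The Noise Amplification of Bisparse Blind Deconvolution\\ with a Guard Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bisparse blind deconvolution asks for an $s$-sparse filter $h\in\C^\mu$ and a $\sigma$-sparse message $b\in\C^n$, given the circular convolution $h*(Qb)$. The known stability guarantees that cover all such pairs need $\mu\gtrsim s\sigma$, although there are only about $s+\sigma$ unknowns. We determine what happens between these two lengths when the taps of the filter lie in the first half of the block. If $\mu\gtrsim s\log^4\mu+\sigma\log(en/\sigma)$, the smallest worst-case noise amplification over all linear encoders $Q$ and all decoders is, up to constant factors,
\[
\exp\Theta\Big(\frac{s\sigma}{\mu}+\sqrt{\frac{s\sigma\log(en/\sigma)}{\mu}}\Big).
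\]
A complex Gaussian encoder with exhaustive least-squares decoding attains this rate. Neither spectral flatness nor peakiness is assumed. For taps in the first tenth of the block, we also give a structured encoder with a polynomial-time decoder that recovers every message up to scale. It loses a polynomial factor, and at most a factor $\log(en/\sigma)$ in the exponent.
\end{abstract}

\section{Introduction}
Suppose that a message $b\in\C^n$ is encoded by a known matrix $Q\in\C^{\mu,n}$ and passes through an unknown filter $h\in\C^\mu$. The receiver observes
\[
y=h*(Qb)+\eta,\qquad (h*x)(\ell)=\sum_{k\in[\mu]}h(k)\,x(\ell-k),
\]
where $\eta$ is noise, $[\mu]=\{0,\dots,\mu-1\}$, and indices are read modulo $\mu$. A scalar can be moved from $h$ to $b$ without changing $y$, so the object to be recovered is $h\otimes b$. We write $\calC$ for the linear map with $\calC(h\otimes b)=h*(Qb)$. The problem is called \emph{bisparse} if $h$ is $s$-sparse and $b$ is $\sigma$-sparse.

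Flinth, Roth and Wunder \cite{FRW} showed that, for Gaussian $Q$, the HiHTP algorithm \cite{HiHTP} stably recovers every bisparse pair once $\mu$ exceeds $s\sigma$ by logarithmic factors. They point out that a count of the unknowns suggests $s+\sigma$ instead. Their result leaves open what can be guaranteed for all pairs when $s+\sigma\ll\mu\ll s\sigma$. We measure this with the following quantity.

\begin{definition}
Let $1\le s\le d\le\mu$, $1\le\sigma\le n$, and
\[
\calB=\{h\otimes b:\ h\text{ is $s$-sparse},\ \supp h\subseteq[d],\ b\text{ is $\sigma$-sparse}\}.
\]
The \emph{noise amplification} of an encoder $Q\ne0$ is
\[
\kappa(Q)=\kappa_{s,\sigma}(Q)=\frac{\norm Q_F}{\sqrt n}\ \sup_{\substack{w,w'\in\calB\\ w\ne w'}}\frac{\norm{w-w'}}{\norm{\calC w-\calC w'}}\ \in[1,\infty].
\]
\end{definition}

The first factor normalizes the average transmit power. Suppose that it equals one and that $\kappa(Q)$ is finite. Then a minimizer of $\norm{y-\calC w}$ over $\calB$ has error at most $2\kappa(Q)\norm\eta$. Conversely, by taking $y$ to be the midpoint of $\calC w$ and $\calC w'$, one sees that no decoder can guarantee an error bound $\kappa'\norm\eta$ with $\kappa'<\kappa(Q)$. Thus $\log\kappa(Q)$ is the number of digits that the best decoder loses.

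\subsection{The guard interval}
The parameter $d$ bounds the delays of the filter. We call the remaining $G=\mu-d$ positions the \emph{guard interval}. In block transmission, the block is chosen longer than the delay spread of the channel, so such an interval is normally present. The positions of the $s$ taps inside $[d]$ remain unknown.

Some restriction on $d$ or $\mu$ is necessary. Let $d=\mu$ be a power of two, and let $r$ be the largest power of two not exceeding $s$. A Dirac comb with $r$ taps passes only $\mu/r$ frequencies. If $s\sigma\ge4\mu$, it therefore annihilates $Qb$ for some $\sigma$-sparse $b\ne0$, and $\kappa(Q)=\infty$ for every $Q$.

\subsection{The main result}
Throughout the paper, we put
\[
L=\log\frac{en}{\sigma},\qquad \Lambda(x)=\frac{s\sigma}{x}+\sqrt{\frac{s\sigma L}{x}} .
\]
The following is a special case of Theorem~\ref{th:main}.

\begin{res}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $d\le\mu/2$ and $\mu\ge C(s\log^4\mu+\sigma L)$. Then every encoder satisfies
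\[
\kappa(Q)\ge c\,e^{c\Lambda(\mu)},
\]
and a matrix with i.i.d.\ complex Gaussian entries satisfies, with probability at least $1-e^{-\sigma L}$,
\[
\kappa(Q)\le C\,e^{C\Lambda(\mu)}.
\]
\end{res}

This fixes the exchange rate between measurements and precision. Within the stated range, an amplification of $e^B$, with $B$ larger than a constant, is achievable precisely when
\[
\mu\ \gtrsim\ s\sigma\Big(\frac1B+\frac{L}{B^2}\Big),
\]
up to the value of the implied constant. Bounded amplification corresponds to $\mu\asymp s\sigma L$. At $\mu=s\sigma$, the amplification is only $\exp\Theta(\sqrt L)$. It is polynomial in $n/\sigma$ at $\mu=s\sigma/L$. Below that length it is $\exp\Theta(s\sigma/\mu)$, independently of $n$, and this persists down to the additive length, up to logarithms.

\begin{remark}
The upper bound is the main contribution, since it covers filters that suppress all but a few frequencies exponentially well. The lower bound is elementary. It does show that a restricted isometry property on $\calB-\calB$ cannot hold at the additive length when both sparsities are large, contrary to an expectation expressed in \cite[Section~2]{FRW}.
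\end{remark}

\subsection{Extensions}
Without a guard interval, the amplification depends on the arithmetic of $\mu$, and we do not give a formula for it. We do show that Gaussian encoders remain nearly optimal: their amplification is polynomially bounded by that of any other encoder, if the latter has to handle $s$, $\sigma$ and $n$ larger by constant factors.

The decoder behind the main result searches over all supports, and we do not know how to implement it efficiently. For $d\le\mu/10$, we construct a different encoder for which a singular value decomposition, followed by ordinary sparse recovery, finds every message. It needs only $\mu\gtrsim\sigma L$ and amplifies the noise by at most $C\mu^{3/2}e^{Cs\sigma L/\mu}$.

\subsection{Outline of the paper}
Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:results} contains the formal statements. The main theorem is proved in Section~\ref{sec:proof}. The polynomial-time decoder is analysed in Section~\ref{sec:decoder}.

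\paragraph{Notation} We assume $\mu,n\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line. The Euclidean, Frobenius and operator norms are $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_{2\to2}$. The unitary Fourier transform is
\[
\hat x(\omega)=(Fx)(\omega)=\mu^{-1/2}\sum_{k\in[\mu]}x(k)\zeta_\omega^k,\qquad \zeta_\omega=e^{-2\pi i\omega/\mu},
\]
so that $F(h*x)=\sqrt\mu\,\hat h\hat x$. We write $P_\Omega$ for the projection onto the coordinates in $\Omega$, and $P_W$ for the orthogonal projection onto a subspace $W$. Covering numbers $\calN(\calK,\norm\cdot,u)$ refer to closed balls with centres in $\calK$. The restricted isometry constant $\delta_k(A)$ is the supremum of $\abs{\norm{Ax}^2-1}$ over $k$-sparse unit vectors $x$. Complex Gaussian variables are centred and circularly symmetric.

\section{Literature Review}\label{sec:lit}

\paragraph{Identifiability} Li, Lee and Bresler \cite{LLB} and Kech and Krahmer \cite{KK} show that a number of measurements proportional to $s+\sigma$ gives uniqueness when both signals are sparse in generic dictionaries. This does not determine the growth of $\kappa$, and the standard basis is not generic. Ambiguities caused by sparsity in the standard basis are studied by Choudhary and Mitra \cite{CM}.

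\paragraph{Lifted approaches} Ahmed, Recht and Romberg \cite{ARR} use nuclear norm minimization for signals in known subspaces. Their sample complexity depends on the spectral flatness of the filter. Ling and Strohmer \cite{LS} use $\ell_1$-minimization when one factor is sparse and the other lies in a known subspace. The closest work to ours is \cite{FRW}. It allows both supports to be unknown, makes no further assumption on the signals, and needs no guard interval. We take our measurement model from it. Krahmer and St\"oger \cite{KS} show that nuclear norm minimization can amplify noise by a dimensional factor. That is a property of one decoder, whereas $\kappa$ concerns all decoders.

\paragraph{Direct approaches} Sparse power factorization works at a nearly additive rate for peaky signals and unstructured Gaussian measurements \cite{LWB,GKS}. For convolutions of signals that are sparse in two Gaussian dictionaries, Lee, Li, Junge and Bresler \cite{LLJB,LJ} prove stability at a rate in which each sparsity is multiplied by the flatness parameter of the other signal. Their algorithm also needs peakiness. A flatness constraint is still present in the recent work \cite{PE} on known subspaces.

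\paragraph{Uncertainty principles} Our problem leads to the question of how well an $s$-sparse vector can concentrate its spectrum on $t$ frequencies. The bounds of Donoho and Stark \cite{DS}, and of Ghobber and Jaming \cite{GJ}, apply when $st<\mu$. Tao's theorem \cite{Tao} excludes exact concentration for prime $\mu\ge s+t$ but gives no estimate, and it is not numerically robust \cite{BLM}. Exponential rates are known for contiguous Fourier submatrices \cite{Barnett,SU}. On the line and on the circle, Nazarov \cite{Naz93,Naz00} proved exponential bounds for arbitrary sets. We transfer his theorem from the circle to the discrete setting by means of the guard interval.

\paragraph{Conclusion} Existing stability bounds for our model either restrict the signals or require at least $s\sigma$ measurements. We are not aware of an earlier quantitative guarantee for all pairs below that length.

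\section{The noise amplification of bisparse blind deconvolution}\label{sec:results}

Our upper bounds hold for the nested encoders of \cite{FRW} with a Gaussian outer factor. The choice $A=\id$ gives an i.i.d.\ Gaussian matrix.

\begin{assumption}\label{ass}
The encoder is $Q=UA$. Here $A\in\C^{m,n}$ is a fixed matrix with $\delta_{2\sigma}(A)\le1/2$, and $U\in\C^{\mu,m}$ has independent complex Gaussian entries of variance $1/\mu$. Moreover,
\[
\mu\ge C_0(s\log^4\mu+\sigma L)
\]
for a sufficiently large absolute constant $C_0$.
\end{assumption}

\begin{theorem}\label{th:main}
Let $s\le d\le\mu$ and $G=\mu-d$.
\begin{enumerate}
\item[(i)] If $\mu\ge\sigma L$, then every encoder satisfies $\kappa(Q)\ge c\,e^{c\Lambda(\mu)}$.
\item[(ii)] If Assumption~\ref{ass} holds and $G\ge C\sigma L$, then with probability at least $1-e^{-\sigma L}$,
\[
\kappa(Q)\le C\,\frac\mu G\,e^{C\Lambda(G)}.
\]
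\end{enumerate}
\end{theorem}

The two exponents have the same order whenever the guard interval is a fixed fraction of the block. We do not claim that (ii) is sharp when $G=o(\mu)$.

The theorem follows from two statements about the following function, which does not involve the encoder.

\begin{definition}
For an integer $1\le t\le\mu$, the \emph{leakage} is
\[
\eps(s,t)=\min\big\{\norm{P_{\Omega^c}\hat h}:\ \norm h=1,\ h\text{ is $s$-sparse},\ \supp h\subseteq[d],\ \abs\Omega\le t\big\}.
\]
\end{definition}

The first statement bounds the amplification from both sides in terms of the leakage. It needs no guard interval.

\begin{theorem}\label{th:reduction}
Let $s\le d\le\mu$ and $1\le t\le\mu$.
\begin{enumerate}
\item[(i)] Every encoder satisfies
\[
\kappa(Q)^{-1}\le C\eps(s,t)+Ce^{-\sigma L/(72t)}.
\]
If $t\le\sigma/2$, the second term can be omitted.
\item[(ii)] There is an absolute integer $K\ge2$ such that, if $t\ge K\sigma$ and Assumption~\ref{ass} holds, then with probability at least $1-e^{-\sigma L}$,
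\[
\kappa(Q)\le C\eps(2s,t)^{-2}+Ce^{K\sigma L/t}.
\]
\end{enumerate}
\end{theorem}

The second statement is an uncertainty principle. It holds for every $\mu$, prime or not, and far beyond the range $st<\mu$.

\begin{theorem}\label{th:leak}
Let $1\le t\le\mu$ and $G=\mu-d$.
\begin{enumerate}
\item[(i)] If $s\le d$, then $\eps(s,t)\le Ce^{-cst/\mu}$.
\item[(ii)] If $t\le G/3$, then $\eps(s,t)^2\ge c\,(G/\mu)\,e^{-Cst/G}$ for every $s\ge1$.
\end{enumerate}
\end{theorem}

These three theorems are proved in Section~\ref{sec:proof}. We first state the two extensions.

\subsection{Arbitrary delays}
The next result includes the case $d=\mu$ considered in \cite{FRW}.

\begin{cor}
Let $2s\le d\le\mu$, let $Q$ satisfy Assumption~\ref{ass}, and put $K'=72K$. With probability at least $1-e^{-\sigma L}$,
\[
\kappa_{s,\sigma}(Q)\le C\,\kappa_{2s,K'\sigma}(Q')^3\qquad\text{for every nonzero }Q'\in\C^{\mu,K'n}.
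\]
\end{cor}

\begin{proof}
Write $\kappa'=\kappa_{2s,K'\sigma}(Q')$, and note that $L$ is the same for both sets of parameters. Let $t$ be the smallest integer with $K\sigma\le t\le\mu$ and $\eps(2s,t)\le e^{-K\sigma L/t}$. It exists because $\eps(2s,\mu)=0$, and it does not depend on $Q$ or $Q'$.

If $t=K\sigma$, the two parts of Theorem~\ref{th:reduction} give $\kappa'\ge c/\eps(2s,t)$ and $\kappa(Q)\le C\eps(2s,t)^{-2}$. If $t>K\sigma$, part (i) gives $\kappa'\ge ce^{K\sigma L/t}$. Part (ii), applied with $t-1$, gives $\kappa(Q)\le Ce^{2K\sigma L/(t-1)}\le Ce^{3K\sigma L/t}$. Since $\kappa'\ge1$, the claim follows in both cases.
\end{proof}

\subsection{Decoding in polynomial time}\label{sec:construction}
If $n\le26\sigma$, let $A=\id$. Otherwise, fix $A\in\C^{m,n}$ with $\delta_{26\sigma}(A)\le1/7$ and $m\le C\sigma L$. A normalized Gaussian matrix has this property with high probability \cite[Chapter~9]{FR}. Put $\nu=\lfloor\mu/4\rfloor$, and let $U_1,U_2\in\C^{\nu,m}$ have independent complex Gaussian entries of variance $1/\nu$. The encoder is
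\begin{equation}\label{eq:encoder}
Qb=(U_1Ab,\ U_1Ab,\ U_2Ab,\ U_2Ab,\ 0)\in\C^\mu ,
\end{equation}
where the last block consists of $\mu-4\nu$ zeros. Let $F_\nu$ be the unitary Fourier transform of length $\nu$, and put $\Xi_j=\sqrt\nu F_\nu U_j$. The decoder has three steps.
\begin{enumerate}
\item Apply $F_\nu$ to the second and the fourth block of $y$, obtaining $Y_1$ and $Y_2$.
\item Find a unit vector $z'$ minimizing $\norm{Rz'}$, where $R=\diag(Y_1)\Xi_2-\diag(Y_2)\Xi_1$.
\item If $n\le26\sigma$, return $b'=z'$. Otherwise, return the result $b'$ of $24\sigma$ steps of orthogonal matching pursuit with matrix $A$ and data $z'$.
\end{enumerate}
Step 2 is the cross-relation method of Xu, Liu, Tong and Kailath \cite{XLTK}, with the roles of channel and source exchanged. See \cite{LKR} for an analysis of that method with random subspaces. Our contribution is the guarantee for all sparse filters.

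\begin{theorem}\label{th:decoder}
Let $s\le d\le\mu/10$ and $\mu\ge C\sigma L$. With probability at least $1-e^{-m}$, the encoder \eqref{eq:encoder} satisfies $\norm Q_F^2\le24n$ and has the following property. For every nonzero $h\otimes b\in\calB$ and every $\eta\in\C^\mu$,
\[
\sin\angle(b,b')\le C\mu^{3/2}\exp\Big(C\,\frac{s\sigma L}{\mu}\Big)\frac{\norm\eta}{\norm h\norm b}.
\]
Here the angle is taken between complex lines, and the sine is read as $1$ if $b'=0$. If $\eta=0$, then $h\otimes b$ is obtained exactly by solving one further linear system.
\end{theorem}

In the noisy case, the theorem estimates the message only. Remark~\ref{rem:message} shows that a factor $e^{cs\sigma/\mu}$ is unavoidable for this task too.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

After collecting three results from the literature, we prove the uncertainty principle and the lower bound for all encoders. The rest of the section treats Gaussian encoders. There, a union bound over all filters is too expensive: a filter has $s$ parameters, but it may pass far fewer than $s$ frequencies, and then it sees little of the randomness in $Q$. We resolve this with the functional
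\[
\Phi(g)=\sum_{\omega\in[\mu]}\log\big(1+\abs{\hat g(\omega)}^2\big),
\]
familiar as the mutual information of parallel Gaussian channels. The output of a fixed filter $g$ is small with probability at most $e^{-c\Phi(g)}$. We show that the metric entropy of the sparse filters with $\Phi(g)=T$ is only a small multiple of $T$.

\subsection{Preliminaries}
Let $\lambda$ be the normalized Lebesgue measure on the unit circle $\T$.

\begin{theorem}[Nazarov \cite{Naz00}]\label{th:naz}
Let $f$ be a polynomial with at most $s$ nonzero coefficients, and let $Y\subseteq\T$ be measurable with $\lambda(Y)\ge1/3$. Then
\[
\int_\T\abs f^2\dd\lambda\le Ce^{Cs\lambda(\T\setminus Y)}\int_Y\abs f^2\dd\lambda .
\]
\end{theorem}

For a subset $\calK$ of a normed space, write $I(\calK,\norm\cdot)=\int_0^\infty\sqrt{\log\calN(\calK,\norm\cdot,u)}\dd u$. The next result is also the main tool of \cite{FRW}. We have replaced the $\gamma_2$-functional in it by Dudley's upper bound.

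\begin{theorem}[Krahmer, Mendelson and Rauhut {\cite[Theorem~3.1]{KMR}}]\label{th:kmr}
Let $\calM$ be a bounded set of matrices and $\xi$ a standard complex Gaussian vector. Let $d_F$ and $d_{2\to2}$ be the suprema of the Frobenius and operator norms over $\calM$, and let $I=I(\calM,\norm\cdot_{2\to2})$. For $x\ge1$, with probability at least $1-2e^{-x}$,
\[
\sup_{M\in\calM}\big|\norm{M\xi}^2-\norm M_F^2\big|\le C\big((I+\sqrt x\,d_{2\to2})(I+d_F)+x\,d_{2\to2}^2\big).
\]
\end{theorem}

The complex case follows from the real one by passing to the matrices $2^{-1/2}[M,\ iM]$, which have the same norms and distances.

Differences of elements of $\calB$ have rank at most two, so we work with pairs of filters. Let $V_r$ be the set of maps $g=(g_1,g_2):[\mu]\to\C^2$ with at most $r$ nonzero values. Then $\abs{\hat g(\omega)}$ denotes the Euclidean norm in $\C^2$, also in the definition of $\Phi$. Put $\norm g_X=\max_\omega\abs{\hat g(\omega)}$. By the Cauchy--Schwarz inequality,
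\begin{equation}\label{eq:sup}
\norm g_X\le\sqrt{r/\mu}\,\norm g\qquad(g\in V_r).
\end{equation}
We also put
\[
\theta=\frac{s\log^4\mu}{\mu}.
\]

\begin{lem}[{\cite{RV}, \cite[Section~4]{KMR}}]\label{lem:maurey}
If $\calK\subseteq\{g\in V_{4s}:\norm g\le\rho\}$, then for all $u>0$,
\[
\log\calN(\calK,\norm\cdot_X,u)\le C\,\frac{s\rho^2}{\mu u^2}\log^2\mu,\qquad\text{and}\qquad I(\calK,\norm\cdot_X)\le C\rho\sqrt\theta .
\]
\end{lem}

The references prove this, by Maurey's method and a volume bound, for the set of all sparse scalar vectors in a ball. Treating the two components separately and passing to a subset changes only the constants.

\subsection{The uncertainty principle}

\begin{proof}[Proof of Theorem~\ref{th:leak}(i)]
We use a Dolph--Chebyshev window \cite{Dolph}. The case $t=\mu$ is trivial, so let $a=\pi t/\mu<\pi$. Put $r=\lceil s/2\rceil$, and let $\mathsf T_{r-1}$ be the Chebyshev polynomial of degree $r-1$. The formula
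\[
p(e^{i\varphi})=e^{i(r-1)\varphi/2}\,\mathsf T_{r-1}\Big(\frac{\cos(\varphi/2)}{\cos(a/2)}\Big),\qquad\abs\varphi\le\pi,
\]
defines a polynomial $p$ of degree at most $r-1$. It satisfies $\abs p\le1$ outside the arc $\abs\varphi<a$. Since $\operatorname{arcosh}(1/\cos x)\ge x$ on $[0,\pi/2)$, we have $p(1)\ge\frac12e^{(r-1)a/2}$.

Let $q(z)=r^{-1/2}\sum_{k\in[r]}z^k$, and let $h$ be the coefficient vector of $pq$. It is supported in $[s]$, and $\norm h\ge p(1)q(1)/\sqrt s\ge p(1)/\sqrt2$. The set $\Omega$ of those $\omega$ for which $\zeta_\omega$ lies in the arc has at most $t$ elements. Moreover,
\[
\norm{P_{\Omega^c}\hat h}^2\le\frac1\mu\sum_\omega\abs{q(\zeta_\omega)}^2=1 .
\]
Hence $\eps(s,t)\le\sqrt2/p(1)\le Ce^{-\pi st/(4\mu)}$.
\end{proof}

For part (ii), we show that a polynomial of degree less than $d$ that is small at most of the points $\zeta_\omega$ is small on most of the circle. Sparsity plays no role in this step.

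\begin{lem}\label{lem:transfer}
Let $G=\mu-d\ge1$, and let $\Omega\subseteq[\mu]$ with $\abs\Omega\le t$. There is a measurable set $Y\subseteq\T$ with $\lambda(\T\setminus Y)\le2t/G$ such that every polynomial $f$ of degree less than $d$ satisfies
\[
\int_Y\abs f^2\dd\lambda\le\frac2G\sum_{\omega\notin\Omega}\abs{f(\zeta_\omega)}^2 .
\]
\end{lem}

\begin{proof}
The vectors $\phi_j=\mu^{-1/2}(\zeta_\omega^j)_\omega$, $j\in[\mu]$, form an orthonormal basis of $\C^\mu$. Let $V$ be the span of $\phi_0,\dots,\phi_{d-1}$, and let $W$ be the space of vectors in $V^\perp$ that vanish on $\Omega$. Then $\dim W\ge G-t$. For $z\in\T$, put
\[
k_z=\mu^{-1/2}\sum_{j\in[\mu]}z^{-j}\phi_j .
\]
We have $\norm{P_{V^\perp}k_z}^2=G/\mu$ and $\int k_zk_z^*\dd\lambda(z)=\mu^{-1}\id$. The function $z\mapsto G/\mu-\norm{P_Wk_z}^2$ is therefore nonnegative, and its integral is $(G-\dim W)/\mu\le t/\mu$. By Markov's inequality, the set
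\[
Y=\Big\{z\in\T:\ z^\mu\ne1,\ \norm{P_Wk_z}^2\ge\frac{G}{2\mu}\Big\}
\]
satisfies $\lambda(\T\setminus Y)\le2t/G$.

Fix $z\in Y$. Summing a geometric series gives
\[
k_z(\omega)=\frac{z(z^{-\mu}-1)}{\mu(\zeta_\omega-z)} .
\]
The quotient $(f(\zeta)-f(z))/(\zeta-z)$ is a polynomial in $\zeta$ of degree less than $d$. So the vector with entries $(f(\zeta_\omega)-f(z))k_z(\omega)$ lies in $V$, and $P_W$ annihilates it. Since $P_W=P_WP_{\Omega^c}$, this means that
\[
f(z)\,P_Wk_z=P_WP_{\Omega^c}\big(f(\zeta_\omega)k_z(\omega)\big)_\omega .
\]
Taking norms, we obtain
\[
\frac{G}{2\mu}\abs{f(z)}^2\le\sum_{\omega\notin\Omega}\abs{f(\zeta_\omega)}^2\abs{k_z(\omega)}^2 .
\]
Now integrate over $Y$ and use $\int_\T\abs{k_z(\omega)}^2\dd\lambda(z)=1/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:leak}(ii)]
Let $h$ and $\Omega$ be as in the definition of the leakage, and put $f(z)=\sum_kh(k)z^k$. The set $Y$ from Lemma~\ref{lem:transfer} has measure at least $1/3$. Since $f(\zeta_\omega)=\sqrt\mu\,\hat h(\omega)$, Theorem~\ref{th:naz} gives
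\[
1=\int_\T\abs f^2\dd\lambda\le Ce^{Cst/G}\cdot\frac{2\mu}{G}\norm{P_{\Omega^c}\hat h}^2 .\qedhere
\]
\end{proof}

\subsection{A lower bound for all encoders}
The following lemma is a variant of the volume argument for Gelfand widths, see \cite{FPRU}.

\begin{lem}\label{lem:volume}
Let $B\in\C^{\mu,n}$ with $\norm B_F^2\le n$, and let $\abs\Omega\le t$. There is a nonzero difference $v$ of two $\sigma$-sparse vectors with
\[
\norm{Bv}\le6\norm v,\qquad\norm{P_\Omega Bv}\le18\,e^{-\sigma L/(72t)}\norm v .
\]
If $t\le\sigma/2$, one can in addition arrange that $P_\Omega Bv=0$.
\end{lem}

\begin{proof}
Suppose first that $t\le\sigma/2$, and let $J$ index the $\sigma$ shortest columns of $B$. The vectors supported in $J$ and annihilated by $P_\Omega B$ form a space of dimension at least $\sigma/2$. The sum of $\norm{Bv}^2$ over an orthonormal basis of this space is at most $\sigma$. One basis vector therefore has $\norm{Bv}^2\le2$.

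In general, put $\delta=6e^{-\sigma L/(72t)}$. If $\delta>1$, the coordinate vector belonging to a shortest column will do. So let $\delta\le1$. Put $N=\lfloor n/\sigma\rfloor$, and split the indices of the $N\sigma$ shortest columns into $\sigma$ groups of size $N$. Define a random vector $b$ by placing, independently in each group, an entry $\pm\sigma^{-1/2}$ with uniform sign and position. Then $\E\norm{Bb}^2\le1$, so $\norm{Bb}\le2$ with probability at least $3/4$.

Fix a possible value $b'$ of $b$, and let $Z$ be the number of groups on which $b$ and $b'$ agree. The even integer $M=2N$ satisfies $2-1/M\le M^{2/3}$ and $M^3\ge en/\sigma$. Hence
\begin{equation}\label{eq:agree}
\Prob(Z\ge3\sigma/4)\le M^{-3\sigma/4}\,\E M^Z=M^{-3\sigma/4}(2-1/M)^\sigma\le e^{-\sigma L/36}.
\end{equation}
The ball of radius $2$ in $\C^\Omega$ is covered by at most $(5/\delta)^{2t}$ balls of radius $\delta$. For one of these, the event that $\norm{Bb}\le2$ and that $P_\Omega Bb$ lies in it has probability at least
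\[
\tfrac34(\delta/5)^{2t}>e^{-\sigma L/36}.
\]
Choose $b'$ in this event. By \eqref{eq:agree}, the event also contains a $b$ that differs from $b'$ on more than $\sigma/4$ groups. Then $v=b-b'$ satisfies $\norm v^2\ge1/2$, $\norm{Bv}\le4$ and $\norm{P_\Omega Bv}\le2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reduction}(i)]
Normalize so that $\norm Q_F^2=n$. Let $h$ and $\Omega$ attain $\eps(s,t)$, let $\eps'>\eps(s,t)$, and put
\[
B=\sqrt{\mu/2}\,\big(P_\Omega+P_{\Omega^c}/\eps'\big)\diag(\hat h)FQ .
\]
A simultaneous cyclic shift of $\hat h$ and $\Omega$ changes neither the support of $h$ nor its leakage. The average of $\norm B_F^2$ over these $\mu$ shifts is
\[
\tfrac12\big(\norm{P_\Omega\hat h}^2+\norm{P_{\Omega^c}\hat h}^2/\eps'^2\big)\norm Q_F^2\le n .
\]
We may therefore assume that $\norm B_F^2\le n$. For the vector $v$ from Lemma~\ref{lem:volume}, we have $h\otimes v\in\calB-\calB$ and
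\[
\norm{\calC(h\otimes v)}\le\sqrt2\,\big(\norm{P_\Omega Bv}+\eps'\norm{Bv}\big).
\]
Insert the bounds of the lemma and let $\eps'$ decrease to $\eps(s,t)$.
\end{proof}

\begin{remark}\label{rem:message}
Let $4\le\sigma\le\mu$, $\norm Q_F^2=n$ and $t=\lfloor\sigma/2\rfloor$. In the first paragraph of the proof of Lemma~\ref{lem:volume}, two of the basis vectors then satisfy $\norm{Bv}\le2$. By Theorem~\ref{th:leak}(i), there are thus two orthonormal messages whose outputs, under a unit filter, have norm at most $Ce^{-cs\sigma/\mu}$. Noise of this size turns both outputs into $y=0$. Every decoder then misses one of the two messages by an angle of at least $\pi/4$.
\end{remark}

\subsection{A covering number bound}
For $T>0$, let
\[
\calG_T=\{g\in V_{2s}:\ \Phi(g)=T\}.
\]
This set may contain filters of exponentially large norm, so a direct application of Lemma~\ref{lem:maurey} is too weak. We apply it one scale at a time, to differences of nearby filters. Descriptions of sparse spectra on several scales also occur in the work of Haviv and Regev \cite{HR}.

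\begin{lem}\label{lem:cover}
If $\log^2\mu\ge8$, then $\log\calN(\calG_T,\norm\cdot_X,1/12)\le C\theta T$.
\end{lem}

\begin{proof}
Put $\tau_j=2^j/12$. For $j\ge1$, define
\[
N_j(g)=\sum_\omega\min\big(1,\abs{\hat g(\omega)}^2/\tau_j^2\big),\qquad a_j(g)=\lfloor\theta N_j(g)\rfloor .
\]
For $x\ge0$, we have $\sum_{j\ge1}\min(1,x/\tau_j^2)\le C\log(1+x)$. So for $g\in\calG_T$, the sequence $(a_j(g))_j$ is a nonincreasing sequence of nonnegative integers with sum at most $C\theta T$. There are at most $2^{C\theta T}$ such sequences. It therefore suffices to cover the set $\calG$ of those $g\in\calG_T$ that have one given sequence $(a_j)$.

Suppose that $g,g'\in\calG$ and $\norm{g-g'}_X\le\tau_j$. At each frequency,
\[
\abs{\hat g-\hat g'}^2\le2\min(\tau_j^2,\abs{\hat g}^2)+2\min(\tau_j^2,\abs{\hat g'}^2).
\]
Summing over the frequencies gives
\begin{equation}\label{eq:local}
\norm{g-g'}^2\le4\tau_j^2(a_j+1)/\theta .
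\end{equation}
Now consider the part of $\calG$ within distance $\tau_j$ of a point $g'\in\calG$. If $a_j=0$, then \eqref{eq:sup} and \eqref{eq:local} show that this part lies within distance $4\tau_j/\log^2\mu\le\tau_{j-1}$ of $g'$. If $a_j\ge1$, then \eqref{eq:local} and Lemma~\ref{lem:maurey}, applied to the differences $g-g'\in V_{4s}$, cover it by at most $e^{Ca_j}$ balls of radius $\tau_{j-1}$ with centres in $\calG$.

The set $\calG$ is bounded, so it lies in a single ball of radius $\tau_J$ for some $J$. Applying the last step for $j=J,\dots,1$, we cover it by at most $\exp(C\sum_ja_j)\le e^{C\theta T}$ balls of radius $\tau_0=1/12$.
\end{proof}

\subsection{A uniform small-ball estimate}
Let $\xi=(\xi_1,\xi_2)$ be a standard complex Gaussian vector in $\C^\mu\times\C^\mu$. For a pair of filters $g$, define the matrix $M_g$ by
\[
(M_g\xi)(\omega)=\hat g_1(\omega)\xi_1(\omega)+\hat g_2(\omega)\xi_2(\omega).
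\]
It depends linearly on $g$, and we have $\norm{M_g}_F=\norm g$ and $\norm{M_g}_{2\to2}=\norm g_X$.

\begin{proposition}\label{prop:small}
There are absolute constants $\theta_0,T_0>0$ and $c_1\in(0,1)$ with the following property. If $\theta\le\theta_0$ and $T\ge T_0$, then with probability at least $1-2e^{-c_1T}$,
\[
\norm{M_g\xi}\ge\tfrac14\sqrt T\qquad\text{for all }g\in\calG_T .
\]
\end{proposition}

\begin{proof}
We take $\theta_0\le1$ so small that $\theta\le\theta_0$ forces $\log^2\mu\ge8$. Fix $g'\in\calG_T$, and put
\[
\calK=\{g\in\calG_T:\norm{g-g'}_X\le1/12\},\qquad H=\{\omega:\abs{\hat g'(\omega)}>1\}.
\]
Then $\abs H\le T/\log2\le2T$. Let $\Phi_H$ be the part of the sum $\Phi$ that runs over $H$. We bound the probability that the claim fails on $\calK$, distinguishing two cases.

\emph{Case 1: $\Phi_H(g')\ge T/2$.} The entries of $M_{g'}\xi$ are independent complex Gaussians with variances $\abs{\hat g'(\omega)}^2$. Therefore
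\[
\E\exp\big(-\norm{P_HM_{g'}\xi}^2\big)=\prod_{\omega\in H}\frac1{1+\abs{\hat g'(\omega)}^2}\le e^{-T/2}.
\]
By Markov's inequality, $\norm{P_HM_{g'}\xi}^2\ge T/4$ except with probability $e^{-T/4}$. The variable $Z=\norm{P_H\xi_1}^2+\norm{P_H\xi_2}^2$ satisfies $\E e^{Z/2}\le2^{4T}$, so $Z\le8T$ except with probability $e^{-T}$. Outside these two events, every $g\in\calK$ satisfies
\[
\norm{M_g\xi}\ge\norm{P_HM_{g'}\xi}-\norm{g-g'}_X\sqrt Z\ge\Big(\frac12-\frac{\sqrt8}{12}\Big)\sqrt T\ge\frac14\sqrt T .
\]

\emph{Case 2: $\Phi_H(g')<T/2$.} The function $x\mapsto\log(1+x^2)$ is $1$-Lipschitz. So every $g\in\calK$ has $\Phi_H(g)\le T/2+\abs H/12\le2T/3$. Outside $H$, we have $\abs{\hat g}\le2$. Since $\log(1+x)\le x\le3\log(1+x)$ on $[0,4]$, it follows that
\[
T/3\le\norm{P_{H^c}M_g}_F^2\le3T,\qquad\norm{P_{H^c}M_g}_{2\to2}\le2 .
\]
In particular, $\norm{g-g'}^2\le\abs H/144+12T\le13T$. By Lemma~\ref{lem:maurey}, applied to $\calK-g'$, the set $\calM=\{P_{H^c}M_g:g\in\calK\}$ satisfies $I(\calM,\norm\cdot_{2\to2})\le C\sqrt{\theta T}$.

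Apply Theorem~\ref{th:kmr} with $x=c_0T$, where $c_0\le1/4$ and $T_0\ge1/c_0$. Except with probability $2e^{-c_0T}$,
\[
\sup_{M\in\calM}\big|\norm{M\xi}^2-\norm M_F^2\big|\le C(\sqrt\theta+\sqrt{c_0})\,T .
\]
For sufficiently small absolute $c_0$ and $\theta_0$, the right-hand side is at most $T/6$. Then $\norm{M_g\xi}^2\ge T/6$ for all $g\in\calK$.

In both cases, the claim fails on $\calK$ with probability at most $2e^{-c_0T}$. By Lemma~\ref{lem:cover}, at most $e^{C\theta T}$ such sets cover $\calG_T$. After decreasing $\theta_0$ once more, a union bound gives the result with $c_1=c_0/2$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{th:reduction}(ii)]
We may assume that $\eps=\eps(2s,t)>0$. Put
\[
E=\max\{1,\ 2\log(1/\eps),\ K\sigma L/t\},\qquad T=tE .
\]
We will show that $\kappa(Q)\le Ce^E$. The constants $C$ in this proof do not depend on $K$. By the definition of $E$, the assumption $t\ge K\sigma$, and Theorem~\ref{th:leak}(i) together with $\eps\le\eps(s,t)$, we have
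\begin{equation}\label{eq:T}
T\ge K\sigma L,\qquad T\ge K\sigma E,\qquad st/\mu\le CE .
\end{equation}
Call a filter, or a pair of filters, \emph{admissible} if it is supported on at most $2s$ positions of $[d]$.

\emph{Step 1: scaling to $\calG_T$.} Let $g$ be an admissible pair with $\norm g=1$, and let $\rho=\sqrt t\,e^E$. We claim that $\Phi(\rho g)\ge T$. Let $\Omega$ be the set of frequencies with $\rho^2\abs{\hat g(\omega)}^2>e^E$. Each of them contributes at least $E$ to $\Phi(\rho g)$, so the claim holds if $\abs\Omega\ge t$. Otherwise, the definition of the leakage, applied to both components, gives $\norm{P_{\Omega^c}\hat g}^2\ge\eps^2\ge e^{-E}$. By concavity, $\log(1+x)\ge Ee^{-E}x$ on $[0,e^E]$. Hence
\[
\Phi(\rho g)\ge Ee^{-E}\rho^2e^{-E}=T .
\]
By continuity, $\rho'g\in\calG_T$ for some $0<\rho'\le\rho$.

\emph{Step 2: a fixed pair of code words.} Let $z_1,z_2\in\C^m$ be orthonormal. Then $\xi=(\sqrt\mu FUz_1,\sqrt\mu FUz_2)$ is a standard complex Gaussian vector, and
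\[
\norm{g_1*Uz_1+g_2*Uz_2}=\norm{M_g\xi}.
\]
For large $K$ and $C_0$, Proposition~\ref{prop:small} applies. Together with Step 1, it bounds this norm from below by $\sqrt T\norm g/(4\rho)\ge\frac14e^{-E}\norm g$ for all admissible $g$.

For an upper bound, apply Theorem~\ref{th:kmr} with $x=T$ to $\{M_g:g\in V_{2s},\norm g\le1\}$. Here $d_F=1$, $d_{2\to2}\le\sqrt{2s/\mu}$ and $I\le C$. By \eqref{eq:T}, we get $\norm{M_g\xi}^2\le C(1+sT/\mu)\le CE^2$ on this set.

Thus there is a number $\Gamma=CE\ge1$ such that, except with probability $4e^{-c_1T}$,
\begin{equation}\label{eq:good}
\tfrac14e^{-E}\norm g\le\norm{g_1*Uz_1+g_2*Uz_2}\le\Gamma\norm g\qquad\text{for all admissible }g .
\end{equation}

\emph{Step 3: all pairs of code words.} Consider the spaces $W_J=A\C^J$ with $\abs J=\min(2\sigma,n)$. There are at most $\binom n\sigma^2\le e^{2\sigma L}$ of them, and their dimensions lie between $2$ and $2\sigma$. Put $\delta=e^{-E}/(32\Gamma)$. In each $W_J$, choose a $\delta$-net of the set of orthonormal pairs, for the distance $\max_i\norm{z_i-z_i'}$. By the volume bound and \eqref{eq:T}, the total number of net points can be taken to be at most
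\[
e^{2\sigma L}(3/\delta)^{8\sigma}\le\exp(2\sigma L+C\sigma E)\le e^{CT/K}.
\]
For large $K$, \eqref{eq:good} therefore holds at all net points, except with probability $4e^{-c_1T/2}$. Assume that it does.

Let $\Gamma_*$ be the supremum of $\norm{h*Uz}$ over admissible unit filters $h$ and unit vectors $z\in\bigcup_JW_J$. Every such $z$ is the first member of an orthonormal pair in its space $W_J$. Approximating this pair by a net point in the same space gives $\Gamma_*\le\Gamma+\delta\Gamma_*$, so $\Gamma_*\le2\Gamma$. Consequently, every orthonormal pair in any $W_J$ and every admissible $g$ satisfy
\begin{equation}\label{eq:all}
\norm{g_1*Uz_1+g_2*Uz_2}\ge\big(\tfrac14e^{-E}-2\delta\Gamma_*\big)\norm g\ge\tfrac18e^{-E}\norm g .
\end{equation}

Now let $w=h\otimes b-h'\otimes b'\in\calB-\calB$. The vectors $Ab$ and $Ab'$ lie in a common $W_J$. Hence $(\id\otimes A)w=g_1\otimes z_1+g_2\otimes z_2$ for an orthonormal pair in $W_J$ and an admissible $g$. Every block $h(k)b-h'(k)b'$ of $w$ is $2\sigma$-sparse, so $\norm g^2\ge\norm w^2/2$. By \eqref{eq:all},
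\[
\norm{\calC w}\ge ce^{-E}\norm w .
\]

\emph{Step 4: the normalization.} For the $j$th column $q_j$ of $Q$, the variable $\mu\norm{q_j}^2$ is at most $3/2$ times a sum of $\mu$ independent standard exponential variables. By convexity, $\E\exp(\mu\norm Q_F^2/(3n))\le2^\mu$. Hence
\begin{equation}\label{eq:power}
\Prob(\norm Q_F^2>6n)\le e^{-\mu}.
\end{equation}
The total failure probability is at most $4e^{-c_1K\sigma L/2}+e^{-\mu}$. This is at most $e^{-\sigma L}$ if first $K$, and then $C_0\ge K$, are chosen large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Combine Theorems~\ref{th:reduction}(i) and~\ref{th:leak}(i). Since $1\le\sqrt{\sigma L\mu/s}\le\mu$, we may take $t=\lceil\sqrt{\sigma L\mu/s}\,\rceil$. This gives $\kappa(Q)\ge c\exp(c\sqrt{s\sigma L/\mu})$. If $\sigma\ge2$, the choice $t=\lfloor\sigma/2\rfloor$ gives $\kappa(Q)\ge c\exp(cs\sigma/\mu)$. For $\sigma=1$, the latter bound is trivial because $s\le\mu$. The geometric mean of the two bounds is the claim.

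(ii) Take $t=\lceil K\sigma+\sqrt{\sigma LG/s}\,\rceil$. The assumption $G\ge C\sigma L$ ensures that $t\le G/3$. Both $st/G$ and $K\sigma L/t$ are at most $C\Lambda(G)$. Now insert Theorem~\ref{th:leak}(ii), with sparsity $2s$, into Theorem~\ref{th:reduction}(ii).
\end{proof}

\section{Proof of Theorem \ref{th:decoder}}\label{sec:decoder}

We use the notation of Section~\ref{sec:construction}. We have $2\le m\le C\sigma L$, so we may assume that $\nu/m$ exceeds a large constant. The matrices $\Xi_1,\Xi_2$ are independent and have standard complex Gaussian entries. For $z,v\in\C^m$, let
\[
\Delta(z,v)=(\Xi_1z)(\Xi_2v)-(\Xi_2z)(\Xi_1v)\in\C^\nu ,
\]
with entrywise products. This map is bilinear, and $\Delta(z,z)=0$.

\begin{lem}\label{lem:det}
With probability at least $1-e^{-m}$, we have $\norm Q_F^2\le24n$ and $\norm{\Xi_j}_{2\to2}\le3\sqrt\nu$ for $j=1,2$, and for every orthonormal pair $z,v$, fewer than $10m$ entries of $\Delta(z,v)$ have modulus below $1/\nu$.
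\end{lem}

\begin{proof}
The first two assertions fail with probability at most $Ce^{-c\nu}$. This follows from the argument for \eqref{eq:power}, applied to $U_jA$, and from the standard norm bound for Gaussian matrices \cite[Chapter~9]{FR}.

For a fixed orthonormal pair, the entries of $\Delta(z,v)$ are independent determinants of standard complex Gaussian $2\times2$ matrices. Given the first column $u$, such a determinant is a complex Gaussian of variance $\norm u^2$. Since $\E\norm u^{-2}=1$, its modulus is at most $x$ with probability at most $x^2$. Hence the probability that $10m$ entries have modulus at most $2/\nu$ is bounded by $\nu^{10m}(4/\nu^2)^{10m}=(4/\nu)^{10m}$.

The orthonormal pairs have a net of mesh $1/(36\nu^2)$, for the distance used in Step 3 above, with at most $(108\nu^2)^{4m}$ elements. Under the norm bounds, passing to the nearest net point changes each entry of $\Delta$ by at most $1/\nu$. A union bound costs $(108\nu^2)^{4m}(4/\nu)^{10m}=(C/\nu^2)^m$. For large $\nu/m$, the failure probabilities add up to at most $e^{-m}$.
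\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:decoder}]
Assume the event of Lemma~\ref{lem:det}. After moving a scalar from $b$ to $h$, the vector $z=Ab$ has norm one, and $1/2\le\norm b\le2$.

Since $d\le\nu/2$, the first and third blocks in \eqref{eq:encoder} act as cyclic prefixes. The second and fourth blocks of $h*(Qb)$ are thus the circular convolutions of length $\nu$ of $h$ with $U_1z$ and $U_2z$. Regarding $h$ as an element of $\C^\nu$, we get
\[
Y_j=(F_\nu h)(\Xi_jz)+\eta_j,\qquad\norm{\eta_1}^2+\norm{\eta_2}^2\le\norm\eta^2 .
\]
For every unit vector $u$, it follows that
\[
\norm{Ru-(F_\nu h)\Delta(z,u)}\le3\sqrt\nu\,(\norm{\eta_1}+\norm{\eta_2})\le5\sqrt\nu\,\norm\eta .
\]
In particular, $\norm{Rz'}\le\norm{Rz}\le5\sqrt\nu\norm\eta$. Write $z'=\alpha z+\beta v$, where $v$ is a unit vector orthogonal to $z$. Then $\Delta(z,z')=\beta\Delta(z,v)$, so
\[
\abs\beta\,\norm{(F_\nu h)\Delta(z,v)}\le10\sqrt\nu\,\norm\eta .
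\]
Apply Theorem~\ref{th:leak}(ii) with length $\nu$, guard interval $\nu-d\ge\nu/2$, and $t=10m$. Together with Lemma~\ref{lem:det}, it gives $\norm{(F_\nu h)\Delta(z,v)}\ge c\nu^{-1}e^{-Csm/\nu}\norm h$. Therefore
\[
\norm{z'-A(\alpha b)}=\abs\beta\le C\nu^{3/2}e^{Csm/\nu}\,\frac{\norm\eta}{\norm h}.
\]

If $\delta_{26\sigma}(A)\le1/7$, then $24\sigma$ steps of orthogonal matching pursuit return a vector $b'$ with $\norm{b'-x}\le C\norm{z'-Ax}$ for every $\sigma$-sparse $x$ \cite[Theorem~6.25]{FR}. Hence $\norm{b'-\alpha b}\le C\abs\beta$, and this is also true when $A=\id$ and $b'=z'$. If $\abs\beta$ is below a small absolute constant, then $\norm{b'}\ge1/4$, and $\sin\angle(b,b')\le C\abs\beta$ follows. For larger $\abs\beta$, this inequality is trivial. This proves the error bound.

If $\eta=0$, then $b'=\alpha b$ with $\abs\alpha=1$, and $h'=h/\alpha$ solves the linear system $h'*(Qb')=y$. The difference of two solutions supported in $[d]$ has a Fourier transform of length $\nu$ that vanishes wherever $\Delta(z,v)\ne0$, that is, outside fewer than $10m$ frequencies. By Theorem~\ref{th:leak}(ii) with sparsity $d$, this difference is zero. So the solution is unique, and $h'\otimes b'=h\otimes b$.
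\end{proof}

\end{document}
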